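# Stock-Out Cascades in Online Network Revenue Management

Claude

*Autonomous unpublished manuscript*

## Abstract

A retailer chooses among finitely many price vectors for $T$ periods and learns Bernoulli demand as it sells. If the season ends at the first stock-out, regret of order $\sqrt T$ is attainable, up to logarithms and a polynomial in the size of the network. Ferreira, Simchi-Levi and Wang (2015) state that their guarantee carries over to a retailer that keeps filling every order it can. We show that learning in that model can be exponentially harder.

To each 0/1 consumption matrix $A$ we attach a *cascade number* $\Lambda(A)$. Suppose that $\Lambda(A)\ge2$ and that $T$ exceeds a fixed polynomial in the number $M$ of resources. Then the minimax regret is $\min\{T,\Lambda(A)T^{2/3}\}$, up to factors polynomial in the numbers of products, resources and price vectors. The largest cascade number grows like $\varphi^M$, where $\varphi$ is the golden ratio. On a sparse network with at most $\log_2T$ resources, every policy loses a constant fraction of the optimal revenue in the worst case. The factor $\Lambda(A)$ disappears if the retailer may write off enough stock, and the allowance needed is $T^{2/3}$ units, up to polynomial factors in the problem size and a logarithm.

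**Keywords:** network revenue management, demand learning, stock-outs, minimax regret, lower bounds

## 1 Introduction

### 1.1 Motivation and Setting

Models of pricing with unknown demand and limited inventory usually stop all sales once a single resource is exhausted. Ferreira et al. (2015) adopt this rule and prove a problem-dependent regret bound of $O(\sqrt T\log T\log\log T)$ for a version of Thompson sampling. In their Section 2.2 they observe that a real retailer would go on filling the orders for which it has stock. Because this can only add revenue, they conclude that their results cover that case too.

However, the benchmark gains revenue as well. Take two products with separate stocks of $T/2$ and $T$ units, each priced at 1 and requested in every period. The linear program of Gallego and van Ryzin (1997), on which the analysis rests, has value $T$. Continued selling earns $3T/2$.

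We ask how much of the usual theory survives continued selling, and in particular whether regret still depends polynomially on the size of the network. The obstacle is the following. Once a resource runs out, the total sales of the products that use it are fixed by its inventory. An extra sale of one product then displaces a sale of another. This frees units of other resources, which allows further sales, which displace still others. We call this a *cascade*. It can magnify both the effect of an estimation error and the cost of an experiment.

### 1.2 Literature Review

Table 1 lists the closest results for finite price menus. Logarithmic factors and polynomial factors in the problem size are omitted.

| | Revenue is compared with | Regret |
|---|---|---|
| Besbes and Zeevi (2012) | linear program | $T^{2/3}$ |
| Badanidiyuru et al. (2013); Agrawal and Devanur (2014) | linear program | $\sqrt T$ |
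| Ferreira et al. (2015) | linear program | $\sqrt T$, problem-dependent |
| Ferreira et al. (2018) | linear program | $\sqrt T$, Bayesian |
| Simchi-Levi et al. (2019) | linear program | $\sqrt T$, with few price changes |
| This paper | best policy under continued selling | $\min\{T,\Lambda T^{2/3}\}$ |

*Table 1: Regret for network pricing with demand learning. The earlier rates are for inventories proportional to $T$.*

Sankararaman and Slivkins (2021) and Li et al. (2021) obtain logarithmic bounds on well-behaved instances of the stopping model. Miao and Wang (2024) treat continuous prices. Simchi-Levi et al. (2019) show that additional resources make learning harder when price changes are rationed. We know of no earlier lower bound for network pricing that applies to all policies and grows exponentially with the number of resources.

**Borrowed ideas.** Our algorithm has the explore-then-exploit form of Besbes and Zeevi (2012). The exponent $2/3$ is familiar from problems in which informative actions are costly, such as partial monitoring (Cesa-Bianchi et al., 2006) and pricing under price protection (Feng et al., 2022).

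At constant demand rates, our fluid dynamics are the progressive filling procedure for max-min fair flows (Bertsekas and Gallager, 1992). Afek et al. (1999) showed that such flows can be exponentially sensitive to small changes. The Fibonacci bound on inverses of triangular 0/1 matrices is also known; see Altınışık et al. (2016) and the related work of Farber and Berman (2015).

Sensitivity of a fixed plan does not by itself imply regret, since an adaptive retailer might correct its course. The main work here is to show that the sensitivity of a network can always be turned into a loss that no policy avoids.

### 1.3 Overview of Main Contributions

We identify one number, $\Lambda(A)$, that governs how regret depends on a 0/1 network. Theorem 1 gives an upper bound proportional to $\Lambda(A)T^{2/3}$. Theorem 2 gives a matching lower bound, up to polynomial factors and the trivial cap of order $T$. It holds on *each* network with $\Lambda(A)\ge2$, once $T$ is polynomially large in $M$.

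Two consequences follow. With $\gamma\log_\varphi T$ resources and as many products, the worst-case regret exponent is exactly $\min\{1,\frac23+\gamma\}$ (Corollary 1). With at most $\log_2T$ resources, regret can be linear even though the network is sparse and all inventories are proportional to $T$ (Theorem 3). Finally, Theorem 4 determines how much stock the retailer must be allowed to discard in order to remove the factor $\Lambda(A)$.

Section 2 gives the model and Section 3 the algorithm. Section 4 states the main bounds, Section 5 applies them to examples, and Section 6 treats write-offs. Complete proofs are in the appendix.

## 2 Dynamic Pricing Model

### 2.1 Formulation

There are $N$ products and $M$ resources. One unit of product $i$ uses $a_{ij}\in\{0,1\}$ units of resource $j$, and each product uses at least one resource. We call $A=(a_{ij})$ the *network*. Resource $j$ starts with an integer inventory $I_j$. The menu contains $K\ge2$ price vectors $p_k\in[0,1]^N$. Period $t=1,\dots,T$ runs as follows.

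1. The retailer posts a price vector $k_t$.
2. A request vector $z(t)\in\{0,1\}^N$ is drawn and shown to the retailer. Given the past and $k_t=k$, its law depends only on $k$ and has means $d_{ik}$. Its coordinates may be correlated.
3. Requests are handled in the order $i=1,\dots,N$. A request is filled if all of its resources are in stock, and is lost otherwise.

The retailer knows everything except the demand laws.

**Definition.** A *chain* of length $m$ consists of products $i_1,\dots,i_m$ and resources $j_1,\dots,j_m$ such that $B=(a_{i_lj_s})_{l,s\le m}$ is upper triangular with unit diagonal. Its *gain* is $|(B^{-1})_{1m}|$. The *cascade number* $\Lambda=\Lambda(A)$ is the largest gain of a chain in $A$.

Thus $\Lambda$ is a positive integer, and it cannot increase on passing to a subnetwork. For $l\le s$, the number $|(B^{-1})_{ls}|$ is the gain of the chain on the indices $l,\dots,s$. Hence all entries of $B^{-1}$ are at most $\Lambda$ in absolute value.

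### 2.2 Model Discussion

First, the retailer controls sales only through the menu. It cannot turn away an order for which it has stock. This is the continued-selling rule described by Ferreira et al. (2015). Section 6 gives the retailer a further control.

Second, lost requests are observed. This strengthens our lower bounds, and our upper bounds make use of it.

Third, as in Ferreira et al. (2015), no relation is imposed between demands at different price vectors. Our hard instances use this freedom, along with some zero prices and carefully chosen inventories. They depend on $T$, so the lower bounds are worst-case statements. They do not contradict any result for the stopping model.

## 3 Pricing Algorithm with Continued Selling

Let $\kappa=(k_1,\dots,k_T)$ be a price sequence. Its *fluid revenue* $J(\kappa,d)$ is the revenue earned when requests for product $i$ flow at rate $d_{ik_t}$ during period $t$, and each product sells until one of its resources runs out.

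**Algorithm 1.** Let $Q=(K\log 2K)^{1/3}T^{2/3}$ and $n=\lceil Q/K\rceil$. If $Q\ge T/2$, post arbitrary prices. Otherwise:

1. *Explore:* Post each price vector $n$ times.
2. *Estimate:* Let $\hat d$ be the matrix of empirical request frequencies.
3. *Optimize:* Find a sequence $\hat\kappa$ that maximizes $J(\cdot,\hat d)$ among those beginning with the $Kn$ prices already posted.
4. *Offer prices:* Follow $\hat\kappa$ for the rest of the season.

Step 3 is a finite search, and we make no claim that it is efficient. The algorithm serves to show that the lower bound is tight.

## 4 Theoretical Analysis

### 4.1 Benchmark

Let $R$ be the revenue of a policy. Let $R^*$ be the revenue of an optimal policy that knows the demand laws and obeys the same selling rule. Put
$$\mathrm{Regret}(T)=E[R^*]-E[R],\qquad 
\mathcal R(A,K,T)=\sup_{p,\,I}\ \inf_{\text{policies}}\ \sup_{\text{demand laws}}\mathrm{Regret}(T),$$
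where the menu has at most $K$ price vectors. Always $\mathcal R(A,K,T)\le NT$.

### 4.2 Analysis of Minimax Regret

**Theorem 1.** *For every network, menu, inventory and demand law, Algorithm 1 satisfies*
$$\mathrm{Regret}(T)\le 24\,M^2N\,(K\log 2K)^{1/3}\,\Lambda(A)\,T^{2/3}.$$

*Proof Sketch.* We compare two runs with nearby cumulative demands. Their resources may run out in different orders. Even so, the differences in sales solve a triangular linear system whose inverse is an average of inverses of chains. Revenue is therefore Lipschitz in the demand path, with constant $2M^2\Lambda$. See Appendices A.1 and A.2. □

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every network with $\Lambda(A)\ge2$ and every $T\ge(20M)^{30}$,*
$$\mathcal R(A,2,T)\ \ge\ c\,\min\left\{\frac{\Lambda(A)\,T^{2/3}}{M^2},\ \frac{T}{M^4}\right\}.$$

*Proof Sketch.* In any such network we find two products whose sales are both strongly amplified by the same chain. The second price vector shifts the demand for one of them by $\pm T^{-1/3}$, and the unknown sign decides which price vector is better. It also raises the demand for the other product. This causes an amplified loss, which stops growing only when a separate resource of that product runs out. An informed retailer either avoids this loss or accepts it in full. A learner must pay a constant fraction of it to find out which choice is right. See Appendix A.3. □

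We have not optimized the constants or the powers of $M$. Note that the dependence on $\Lambda$ is linear. If only estimation errors were amplified, balancing them against the cost of exploration would give $(\Lambda T)^{2/3}$. Theorem 2 shows that the cost of exploration is amplified too.

## 5 Examples

### 5.1 Networks with Small and Large Cascade Numbers

Let $F_0=0,F_1=1,F_2=1,\dots$ be the Fibonacci numbers, and let $\varphi=(1+\sqrt5)/2$.

**Proposition 1.**

*(a) If $A$ is totally unimodular, then $\Lambda(A)=1$.*

*(b) If product $i$ uses $m_i$ resources, then $\Lambda(A)\le\prod_i\max\{1,m_i-1\}$.*

*(c) For $M\ge2$ we have $\Lambda(A)\le F_{M-1}$, with equality for a network with $M$ products.*

By (a), regret has polynomial dependence on size for hotel networks, where each product is an interval of nights. By (b), the same holds whenever each product uses at most two resources. Part (c) is the known Fibonacci bound. Since $F_{M-1}=\Theta(\varphi^M)$, Theorems 1 and 2 and the bound $\mathcal R\le NT$ give the following.

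**Corollary 1.** *Fix $\gamma>0$ and $K\ge2$, and let $M=\lfloor\gamma\log_\varphi T\rfloor$. Over networks with $M$ resources and at most $M$ products,*
$$\max_A\ \mathcal R(A,K,T)=T^{\min\{1,\ 2/3+\gamma\}+o(1)}\qquad(T\to\infty).$$

### 5.2 A Sparse Network with Linear Regret

Three resources per product are already enough for exponential growth.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all sufficiently large $T$, there is an instance with two price vectors and two possible demand laws in which:*

- *there are $M\le\log_2T$ resources and $M+1$ products;*
- *each product uses at most three resources, and each resource is used by at most three products;*
- *all inventories lie in $[T/4,T]$, and the prices in each vector sum to at most 1;*
- *product demands are independent, with means in $[1/4,3/4]$;*
- *every policy has $\mathrm{Regret}(T)\ge cT$ under one of the two laws.*

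Here $R^*\le T$, so a constant fraction of the optimal revenue is lost. In particular, no policy has a guarantee of the form $\mathrm{poly}(N,M,K)\,T^{1-\epsilon}$ with $\epsilon>0$. Under the stopping rule, the same instances admit regret $\tilde O(\sqrt T)$ (Badanidiyuru et al., 2013).

## 6 Extension: Writing Off Inventory

Suppose that the retailer may discard stock at the end of any period, up to $\rho$ units over the season. It can then make a nearly exhausted resource run out on schedule. We keep the benchmark $R^*$ of Section 4.1, which discards nothing.

**Theorem 4.** *Let $\bar Q=(K\log(2NKT))^{1/3}T^{2/3}$.*

*(a) If $\rho\le10^{-6}\,T^{2/3}/M^4$, then Theorems 2 and 3 remain true with smaller constants $c$.*

*(b) If $\rho\ge28M^2N\bar Q$, then on every network some policy has $\mathrm{Regret}(T)\le30MN\bar Q$ for all demand laws.*

On the instances of Theorem 3, increasing the allowance by a polylogarithmic factor thus takes the regret from $\Omega(T)$ to $\tilde O(T^{2/3})$.

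## 7 Conclusion

The rule that ends the season at the first stock-out hides a substantial difficulty. Without it, worst-case regret is governed by the cascade number, and logarithmically many resources can force linear regret. Totally unimodular networks avoid this amplification, as does a retailer that may write off a small amount of stock.

Two questions remain open. One is the exact polynomial dependence on $N$, $M$ and $K$. The other is whether exponential regret persists when the initial inventories are randomly perturbed.

## A Proofs for Sections 4–6

### A.1 Preliminaries

**Lemma 1.** *Let $j_1,\dots,j_m$ be distinct resources. For each $l$, let $P_l$ be a nonempty set of products that use $j_l$ and none of $j_1,\dots,j_{l-1}$. Let row $l$ of a matrix $W$ be a convex combination of the vectors $(a_{ij_1},\dots,a_{ij_m})$, $i\in P_l$. Then for every $\pi\in[0,1]^m$, all entries of*
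$$\big(\mathrm{Id}+(W-\mathrm{Id})\,\mathrm{diag}(\pi)\big)^{-1}$$
*are at most $\Lambda$ in absolute value.*

*Proof.* Independently draw one product from each $P_l$, using the convex weights. This gives a random chain $B$ with mean $W$. Also draw independent variables $\chi_l\sim\mathrm{Bernoulli}(\pi_l)$.

Each term in the path formula (Fact B.1) uses each row and each column at most once. By independence, the matrix in the lemma is therefore the expectation of $(\mathrm{Id}+(B-\mathrm{Id})\mathrm{diag}(\chi))^{-1}$.

Consider entry $(l,s)$ of this random matrix, with $l<s$. It is zero if $\chi_s=0$. Otherwise its absolute value is the gain of the chain formed by $l$ and the indices in $(l,s]$ at which $\chi=1$. □

We now put random and fluid runs in a common form. An *input* $(D,V,I)$ consists of real inventories $I_j\ge0$ and continuous functions $D_i,V_i$ on $[0,T]$. These vanish at 0 and satisfy
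$$0\le V_i(t)-V_i(s)\le D_i(t)-D_i(s)\qquad(s\le t).$$
They represent cumulative requests and their cumulative value.

A *profile* is a vector $\tau\in[0,T]^M$ such that, with $\sigma_i=\min\{\tau_j:a_{ij}=1\}$,
$$\sum_i a_{ij}D_i(\sigma_i)\le I_j\quad\text{for all }j,\qquad\text{with equality if }\tau_j<T.\tag{1}$$
Its revenue is $J=\sum_iV_i(\sigma_i)$. Running time forward, and stopping each product when one of its resources is exhausted, always yields a profile.

**Lemma 2.** *Suppose two inputs satisfy $\|D_i-D_i'\|_\infty\le\epsilon_i$ and $\|V_i-V_i'\|_\infty\le\epsilon_i$ for all $i$, and $\|I-I'\|_\infty\le\epsilon_0$. Put $\epsilon=\sum_{i=0}^N\epsilon_i$. Then any profiles of the two inputs satisfy $|J-J'|\le2M^2\Lambda\epsilon$.*

In particular, all profiles of one input have the same revenue.

*Proof.* Number the resources so that $\min\{\tau_j,\tau_j'\}$ is nondecreasing in $j$. Let $P_j$ be the set of products whose lowest-numbered resource is $j$. Define
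$$\Delta_i=D_i(\sigma_i')-D_i(\sigma_i),\qquad S_j=\sum_{i\in P_j}\Delta_i,\qquad X_j=\sum_{l<j}\sum_{i\in P_l}a_{ij}\Delta_i .$$
Then $\sum_ia_{ij}\Delta_i=S_j+X_j$. There are three cases.

- If $\tau_j<\tau_j'$, every $i\in P_j$ has $\sigma_i=\tau_j\le\sigma_i'$, so $\Delta_i\ge0$. Constraint (1) is tight for the first input, so $S_j+X_j\le\epsilon$. Hence $0\le S_j\le\epsilon-X_j$.
- If $\tau_j'<\tau_j$, every $i\in P_j$ has $\Delta_i\le0$. Constraint (1) is tight for the second input, so $-\epsilon-X_j\le S_j\le0$.
- If $\tau_j=\tau_j'$, every $i\in P_j$ has $\Delta_i=0$.

In all cases $S_j=\pi_j(\eta_j-X_j)$ for some $\pi_j\in[0,1]$ and $|\eta_j|\le\epsilon$.

Within a group $P_l$ the numbers $\Delta_i$ have a common sign, so they equal $S_l$ times a probability vector. Keep only the indices of nonempty groups. Then $X_j=\sum_{l<j}S_lW_{lj}$ for a matrix $W$ as in Lemma 1, and
$$S^\top\big(\mathrm{Id}+(W-\mathrm{Id})\mathrm{diag}(\pi)\big)=(\pi_j\eta_j)_j^\top .$$
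Lemma 1 gives $|S_j|\le M\Lambda\epsilon$. Hence $\sum_i|\Delta_i|=\sum_j|S_j|\le M^2\Lambda\epsilon$. The claim follows from $|V_i(\sigma_i)-V_i'(\sigma_i')|\le|\Delta_i|+\epsilon_i$. □

The fluid revenue $J(\kappa,d)$ is the revenue of the input in which $D_i$ and $V_i$ have slopes $d_{ik_t}$ and $p_{ik_t}d_{ik_t}$ on $[t-1,t]$. For a policy with random price sequence $\kappa$, define its *fluid loss* as $\max_{\kappa'}J(\kappa',d)-E[J(\kappa,d)]$.

**Lemma 3.** *Let $J$ be computed with real inventories that are each within 1 of the true ones. Every policy satisfies $E|R-J(\kappa,d)|\le8M^2N\Lambda\sqrt T$. Consequently its regret and its fluid loss differ by at most $16M^2N\Lambda\sqrt T$.*

*Proof.* Divide each period into $N$ equal slots, and spread a request for product $i$ evenly over slot $i$. The true inventories are integers, so resources run out only at slot boundaries. The resulting input therefore has revenue $R$.

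At integer times, the differences between these paths and the fluid paths are martingales whose increments have conditional variance at most $1/4$. By Fact B.2, each has expected maximum absolute value at most $\sqrt T$. Within a period a difference changes by at most 1. So Lemma 2 applies with $E[\epsilon]\le N(2\sqrt T+1)+1\le4N\sqrt T$, which proves the first claim.

Applying it to the optimal policy and to the best fixed sequence shows that $E[R^*]$ is within $8M^2N\Lambda\sqrt T$ of $\max_{\kappa'}J(\kappa',d)$. The second claim follows. □

### A.2 Proof of Theorem 1

If $Q\ge T/2$, the regret is at most $NT\le2NQ$. Otherwise $K\le Q$, so $Kn\le2Q\le T$.

Let $\omega_i=\max_k|\hat d_{ik}-d_{ik}|$. Fact B.2 gives $T\,E[\omega_i]\le Q/\sqrt2$. Let $\kappa^*$ maximize $J(\cdot,d)$, and obtain $\kappa'$ from it by overwriting the first $Kn$ entries with the exploration prices. By Lemma 2 and the choice of $\hat\kappa$,
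$$J(\kappa^*,d)-2M^2\Lambda\sum_i(Kn+T\omega_i)\le J(\kappa',\hat d)\le J(\hat\kappa,\hat d)\le J(\hat\kappa,d)+2M^2\Lambda\sum_iT\omega_i .$$
The fluid loss is thus at most $2(2+\sqrt2)M^2N\Lambda Q$. Lemma 3 and $\sqrt T\le Q$ complete the proof. □

### A.3 Proof of Theorem 2

A *fork* is a subnetwork consisting of:

- a chain with matrix $C$, whose products and resources we label $1,\dots,m$;
- two more products $r$ and $h$, whose rows $u$ and $v$ on the chain resources are nonzero;
- one more resource, labeled 0, which is used by $r$ and by no other product of the fork.

Let $q'$ and $q$ be the first nonzero positions of $u$ and $v$, respectively. Write $e_s$ for the $s$-th unit vector. For $w\in\{\frac12,1\}$ define
$$C_w=C+w\,e_qv^\top,\qquad\alpha^\top=u^\top C_w^{-1},\qquad\beta^\top=v^\top C_w^{-1}.$$
The matrix $C_w$ is upper triangular with diagonal entries in $[1,2]$. So $\alpha$ vanishes before $q'$, $\beta$ vanishes before $q$, and $\alpha_{q'},\beta_q\in[\frac12,1]$. In particular $\alpha_1,\beta_1\in[0,1]$.

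Since $v^\top C^{-1}e_q=1$, the Sherman–Morrison formula gives
$$\beta^\top=\frac{v^\top C^{-1}}{1+w},\qquad\alpha^\top=u^\top C^{-1}-\frac{w}{1+w}\,(u^\top C^{-1}e_q)\,v^\top C^{-1}.\tag{2}$$
Put
$$\ell_s=|\alpha_s|+|\beta_s|,\qquad L=\sum_s\ell_s,\qquad G=|\alpha_m|,\qquad G'=|\beta_m|,\qquad\Gamma=\min\{G,G'\}.$$

#### Part I: A fork forces regret

**Lemma 4.** *Suppose $A$ contains a fork with $\Gamma>0$ and $L\le T^{1/3}/80$. Let $\Lambda'$ be the cascade number of the fork. There are inventories, two price vectors and two demand laws such that every policy has, under one of the laws,*
$$\mathrm{Regret}(T)\ge\frac{\Gamma\,T^{2/3}}{12800}-16(m+2)^3\Lambda'\sqrt T .$$

*Proof.* Give the products outside the fork zero demand, and give the resources outside it inventory $2NT$. The problem then reduces to the fork. Put $\delta=T^{-1/3}$ and $H=T^{2/3}$. Since $L\ge1$, we have $\delta\le L\delta\le1/80$. Since $C^{-1}$ is an integer matrix, (2) gives $G'\ge1/2$.

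**Step 1: The instance.** Requests are independent across products. The unknown is a sign $\varepsilon\in\{-1,1\}$, and the means are as follows.

| | chain products | product $r$ | product $h$ |
|---|---|---|---|
| price vector 1 | $1/2$ | $1/2$ | $w/2$ |
| price vector 2 | $1/2$ | $3/4$ | $w/2+\varepsilon\delta$ |

Define nominal sales $y^\circ_s=T/4+H\big(\ell_s+2\sum_{l<s}\ell_l\big)$ and fluid inventories
$$(I_1,\dots,I_m)=(y^\circ)^\top C_w+y^\circ_{q'}u^\top,\qquad I_0=y^\circ_{q'}+H .$$
The true inventories are these numbers rounded up.

If $\alpha_m>0$, price vector 1 charges $1/2$ for product $m$. If $\alpha_m<0$, it instead charges $1/2$ for every other product of the fork that uses resource $m$. All remaining prices are zero. Price vector 2 is the same, except that the price of product 1 is higher by
$$b=\frac{GH}{T/2+2H\beta_1}\in[G\delta,\,2G\delta].$$
As $b\le1/40$, all prices lie in $[0,1]$.

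**Step 2: The fluid run of an arbitrary sequence.** Fix a price sequence. Let $x(t)$ be the amount of time in $[0,t]$ during which price vector 2 is posted. For $(\zeta,\xi)$ in the box $[0,H]\times[-H,H]$, set
$$y=y^\circ-\zeta\alpha-\xi\beta,\qquad\tau_s=2y_s .$$
Since $|y_s-y^\circ_s|\le H\ell_s$, the choice of $y^\circ$ ensures that
$$T/2\le\tau_1\le\dots\le\tau_m\le T/2+4HL\le0.55\,T.\tag{3}$$

Consider the equations
$$\xi=\varepsilon\delta\,x(\tau_q),\qquad\zeta=\min\left\{H,\ \frac{\big(x(\tau_{q'})/4-\beta_{q'}\xi\big)^+}{1+\alpha_{q'}}\right\}.\tag{4}$$
Their right sides define a continuous map of the box into itself. By Brouwer's theorem there is a solution, which we fix.

If $q>q'$, then $\beta_{q'}=0$. If $q\le q'$, then (3) gives $|\beta_{q'}\xi|\le L\delta\,x(\tau_{q'})\le x(\tau_{q'})/8$. So the positive part in (4) can be dropped, and
$$\zeta\ge\min\{H,\ x(\tau_{q'})/16\}.\tag{5}$$
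The second equation in (4) now rearranges to $\zeta=\min\{H,\ x(\tau_{q'})/4-\beta_{q'}\xi-\alpha_{q'}\zeta\}$. Equivalently,
$$y^\circ_{q'}+\zeta=\min\{I_0,\ y_{q'}+x(\tau_{q'})/4\}=\min\{I_0,\ D_r(\tau_{q'})\}.$$

If $\zeta=H$, let $\tau_0\le\tau_{q'}$ be the time at which $D_r$ reaches $I_0$. Otherwise let $\tau_0=T$. We claim that $(\tau_0,\dots,\tau_m)$ is a profile.

By (3), chain product $s$ stops at $\tau_s$ and sells $y_s$. Product $h$ stops at $\tau_q$ and sells $wy_q+\xi$. Product $r$ sells $y^\circ_{q'}+\zeta$, so (1) holds for resource 0. The consumption of the chain resources is
$$y^\top C_w+\xi v^\top+(y^\circ_{q'}+\zeta)u^\top=(I_1,\dots,I_m).$$
This proves the claim. By Lemma 2, we may compute the fluid revenue from this profile.

**Step 3: The fluid revenue.** Resource $m$ is exhausted. Hence, for either sign of $\alpha_m$, twice the revenue equals a constant plus $\operatorname{sign}(\alpha_m)y_m+b\,x(\tau_1)$. Put $\theta=-\varepsilon\operatorname{sign}(\alpha_m\beta_m)$. Up to a constant that does not depend on the sequence, $2J$ equals
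$$\Psi=-G\zeta+b\,x(\tau_1)+\theta G'\delta\,x(\tau_q).$$

If $\zeta<H$, then (3), (5) and $b\le G/40$ give
$$\Psi\le-G\,x(\tau_1)/32+\theta G'\delta\,x(\tau_q).\tag{6}$$

If $\zeta=H$, then $\tau_1=T/2+2H\beta_1-2\beta_1\xi$, so $GH=b(\tau_1+2\beta_1\xi)$. Moreover $2b\le1/20\le G'/10$. Therefore, for some $G''\in[0.9G',1.1G']$,
$$\Psi=-b\big(\tau_1-x(\tau_1)\big)+\theta G''\delta\,x(\tau_q).\tag{7}$$

Let $\mathcal E$ be the event that price vector 2 is posted at least $H/50$ times in the first $\lfloor T/2\rfloor$ periods.

*Case $\theta=-1$.* Always posting vector 1 gives $\zeta=\xi=0$ and $\Psi=0$. Consider a sequence in $\mathcal E$. If $\zeta<H$, then (6) gives $\Psi\le-\Gamma H/1600$. If $\zeta=H$, then (7), $b\ge G\delta$ and $x(\tau_q)\ge x(\tau_1)$ give $\Psi\le-0.9\,\Gamma\delta\tau_1\le-0.45\,\Gamma H$.

*Case $\theta=+1$.* Always posting vector 2 gives $\zeta=H$ by (5), since $T/32\ge H$. It then gives $\Psi\ge0.45\,G'H$ by (7). A sequence outside $\mathcal E$ has $x(\tau_q)\le H/50+0.05T+1\le0.1T$. By (6) and (7), it has $\Psi\le0.11\,G'H$.

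Thus a sequence loses at least $\Gamma H/3200$ in fluid revenue if it is in $\mathcal E$ when $\theta=-1$, or outside $\mathcal E$ when $\theta=+1$.

**Step 4: The two laws cannot be distinguished in time.** Draw in advance a list of request vectors for each price vector. The event $\mathcal E$ is determined by the policy's randomization, the first list, and the first $\lceil H/50\rceil-1$ entries of the second list.

The two laws differ only in coordinate $h$ of the second list. There the means differ by $2\delta$ and lie in $[1/5,4/5]$. By Fact B.3, the relative entropy of the data that determine $\mathcal E$ is at most $25\delta^2H/50=1/2$, and so
$$P_{\theta=-1}(\mathcal E)+P_{\theta=+1}(\mathcal E^c)\ge1/2 .$$
One of these probabilities is at least $1/4$. Under that law the fluid loss is at least $\Gamma H/12800$. Now apply Lemma 3 to the fork, which has $m+2$ products and $m+1$ resources. □

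#### Part II: Every amplifying network contains a good fork

**Lemma 5.** *A network with at most $M$ resources and cascade number $\lambda\ge2$ contains a fork for which, with a suitable $w$,*
$$m+2\le M,\qquad L\le2M\lambda,\qquad\Gamma\ge\lambda/(5M^2).$$

*Proof.* Take a chain $B$ of length $n\le M$ and gain $\lambda$, and let $g=B^{-1}e_n$. Then
$$g_n=1,\qquad g_l=-\sum_{s>l}B_{ls}g_s\quad(l<n).\tag{8}$$
Put $\eta=\lambda/(2M^2)$. As $l$ decreases from $n$ to 1, the quantity $\max_{s\ge l}|g_s|$ rises from 1 to $\lambda$. Since $\lambda-1\ge\lambda/2$, some index $r<n$ satisfies
$$|g_r|\ge\max_{s>r}|g_s|+M\eta .$$
By (8), some $s>r$ has $|B_{rs}g_s|\ge\eta$. Let $h$ be the first such index. Then $|g_h|\ge\eta$, and
$$\Big|\sum_{s>h}B_{rs}g_s\Big|\ge|g_r|-|g_h|-(M-2)\eta\ge2\eta .$$

Let $C$ be the part of the chain after $h$, and let $m$ be its length. Use the products with indices $r$ and $h$ as the two extra products, and the resource with index $r$ as resource 0. We have shown that
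$$|u^\top C^{-1}e_m|\ge2\eta,\qquad|v^\top C^{-1}e_m|=|g_h|\ge\eta .$$
In particular $u$ and $v$ are nonzero, so this is a fork, and $m+2\le M$.

By (2), $|\beta_m|\ge\eta/2$. Also by (2), $\alpha_m=f(w/(1+w))$ for an affine function $f$ with $|f(0)|\ge2\eta$. Since $f(0)=3f(1/3)-2f(1/2)$, one of $w=\frac12$ and $w=1$ gives $|\alpha_m|\ge2\eta/5$. This proves the bound on $\Gamma$.

It remains to bound $L$. The vector $-v^\top C^{-1}$ is part of row $h$ of $B^{-1}$, so $|\beta_s|\le\lambda$ for all $s$. Let $Z$ be the identity matrix with entry $(q,q)$ replaced by $1/(1+w)$. The matrix
$$W=\begin{pmatrix}1&u^\top\\0&ZC_w\end{pmatrix}$$
has the form required in Lemma 1, because row $q$ of $ZC_w$ averages the rows of chain product $q$ and product $h$. The first row of $W^{-1}$ is $(1,-\alpha^\top Z^{-1})$. Lemma 1 with $\pi=(1,\dots,1)$ gives $|\alpha_s|\le\lambda$ for all $s$. Hence $L\le2M\lambda$. □

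#### Part III: Choosing the size of the cascade

Let $\mu=T^{1/3}/(160M^2)$, which is at least 1. If $\Lambda(A)\le\mu$, put $A'=A$.

Otherwise let $A'$ be a shortest chain with gain greater than $\mu$, viewed as a subnetwork. All shorter chains in $A$ have gain at most $\mu$, and no chain in $A'$ is longer than $A'$. So (8) shows that every chain in $A'$ has gain at most $M\mu$.

In both cases $\lambda=\Lambda(A')$ satisfies $\lambda\ge2$ and $\min\{\Lambda(A),\mu\}\le\lambda\le M\mu$. Lemma 5 gives a fork in $A'$ with $L\le2M^2\mu=T^{1/3}/80$ and $\Lambda'\le\lambda$. By Lemma 4 and $T^{1/6}\ge(20M)^5$,
$$\mathcal R(A,2,T)\ge\frac{\lambda T^{2/3}}{64000M^2}-16M^3\lambda\sqrt T\ge\frac{\lambda T^{2/3}}{128000M^2}.\tag{9}$$
Substituting $\lambda\ge\min\{\Lambda(A),\mu\}$ proves Theorem 2. □

### A.4 Proof of Proposition 1

(a) A chain has determinant 1, so the entries of its inverse are minors of $A$ up to sign.

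(b) By Fact B.1, the gain of a chain is at most the number of paths from its first index to its last along nonzero entries. A path is determined by choosing one successor for each index that has any. The index of product $i$ has at most $m_i-1$ successors.

(c) Compute $g_n,g_{n-1},\dots$ from (8). After $k$ steps, let $S^+$ and $S^-$ be the sums of the positive and negative parts of $g_n,\dots,g_{n-k}$. We claim that the larger sum is at most $F_{k+1}$ and the smaller is at most $F_k$. This holds for $k=0$.

The next entry lies in $[-S^+,S^-]$, so its absolute value is at most $F_{k+1}$. Including it leaves one sum unchanged and raises the other to at most $S^++S^-\le F_{k+2}$. This proves the claim, and it gives $|g_1|\le F_{n-1}$ for $n\ge2$.

For equality, let $a_{ij}=1$ exactly when $j-i$ is zero or a positive odd number. This triangular Toeplitz matrix has generating series $1+t/(1-t^2)$, whose reciprocal is
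$$1-\frac{t}{1+t-t^2}=1+\sum_{k\ge1}(-1)^kF_kt^k .$$
Its gain is therefore $F_{M-1}$. □

### A.5 Proof of Theorem 3

Let $n$ be the largest integer with $2^{n+2}\le T^{1/3}/80$, and put $m=3n+1$. We build a fork. Each chain product uses the resource with its own label. In addition, for $l=0,\dots,n-1$:

- product $3l+1$ uses resources $3l+2$ and $3l+3$;
- products $3l+2$ and $3l+3$ each use resource $3l+4$.

Product $r$ uses resources 0 and 1, and product $h$ uses resource 1. The network has $M=3n+2\le\log_2T$ resources and $M+1$ products, and it meets both sparsity requirements. Only $n$ products use three resources, so $\Lambda'\le2^n\le T^{1/3}$ by Proposition 1(b).

Take $w=1$. Since $u=v=e_1$, equation (2) gives
$$\alpha=\beta=\tfrac12\,(1,-1,-1,\ 2,-2,-2,\ 4,\ \dots,\ 2^n).$$
Hence $L=2^{n+2}-3\le T^{1/3}/80$ and $\Gamma=2^{n-1}\ge T^{1/3}/1280$. Lemma 4 yields
$$\mathrm{Regret}(T)\ge\frac{T}{12800\cdot1280}-O(T^{5/6}\log^3T).$$

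In this instance all means lie in $[1/4,3/4]$. Since $\alpha_m>0$, the prices in each vector sum to at most $1/2+b\le1$. Each nominal sale $y^\circ_s$ lies in $[T/4,\,0.275T]$. Before rounding, each chain inventory is a sum of two or three nominal sales, and $I_0=y_1^\circ+H$. So all inventories lie in $[T/4,T]$. □

### A.6 Proof of Theorem 4

**Part (a).** In the instance of Lemma 4, write-offs cannot exhaust a resource outside the fork. Within the fork, the stock-out times of a run form a profile for the realized requests, with each inventory reduced by the amount written off. The proof of Lemma 3 therefore applies to the learner with $\epsilon_0=1+\rho$.

The bound on fluid loss depends only on the price sequence, so it is unchanged. Hence the bound in Lemma 4 falls by at most $2M^2\Lambda'\rho$. This is less than half of the right side of (9), and it is $o(T)$ in Appendix A.5.

**Part (b).** If $\bar Q\ge T/2$, the bound $NT$ suffices. Otherwise post each price vector $n=\lceil\bar Q/K\rceil$ times, so that $Kn\le2\bar Q\le T$, and compute $\hat d$. Put $\eta=7N\bar Q$.

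A *plan* consists of a price sequence that extends the exploration and integers $\tau_j\in[Kn,T]$. Let $\hat D,\hat V$ be its fluid paths under $\hat d$, and define $\sigma_i$ as before. Call the plan *feasible* if, for every $j$,
$$\sum_ia_{ij}\hat D_i(\sigma_i)\le I_j+\eta,\qquad\text{and}\qquad\sum_ia_{ij}\hat D_i(\sigma_i)\ge I_j-\eta\ \text{ when }\tau_j<T .$$
The policy follows a feasible plan of largest value $\sum_i\hat V_i(\sigma_i)$. At the end of period $\tau_j<T$ it discards what remains of resource $j$, as far as the allowance permits. If no plan is feasible, it posts arbitrary prices.

Call a run *typical* if the $2N$ martingales in the proof of Lemma 3 stay within $\bar Q$ of zero. Both $\bar Q^2/T$ and $n\bar Q^2/T^2$ are at least $\log(2NKT)$. By Fact B.2 and a union bound, with probability at least $1-1/T$ our run is typical and $\max_{i,k}|\hat d_{ik}-d_{ik}|\le\bar Q/T$. We work on this event. Its complement adds at most $N$ to the regret.

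*A good plan exists.* A run of the optimal policy is also typical with probability at least $1-1/T$. So one of its typical runs earns at least $E[R^*]-N$. Take that run, overwrite its first $Kn$ prices with the exploration prices, and replace each time $\tau_j$ in its profile by $\max\{\lceil\tau_j\rceil,Kn\}$.

For each product, the resulting $\hat D_i(\sigma_i)$ and $\hat V_i(\sigma_i)$ differ from that run's sales and revenue by at most
$$Kn+Kn+\bar Q+(\bar Q+1)\le7\bar Q .$$
The four terms account for the time shift, the overwritten prices, estimation error and noise. So this plan is feasible, and its value is at least $E[R^*]-N-\eta$.

*The chosen plan is nearly realized.* Suppose first that the allowance is unlimited. Call a request for product $i$ *timely* if it arrives by period $\sigma_i$. Only timely requests are filled. For each product, their number and value are within $2\bar Q$ of the plan.

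A timely request is lost only if one of its resources $j$ has been exhausted by sales. For such a resource, $I_j$ timely requests that use it were filled, out of at most $I_j+2\eta$. So at most $2M\eta$ timely requests are lost in total.

If $\tau_j<T$, at least $I_j-2\eta$ timely requests use resource $j$. Hence at most $2\eta+2M\eta$ units of it are discarded. Total write-offs are at most $4M^2\eta=28M^2N\bar Q\le\rho$, so the allowance is sufficient.

The revenue is at least the value of the plan minus $\eta+2M\eta$. Therefore
$$\mathrm{Regret}(T)\le2N+2\eta+2M\eta\le30MN\bar Q.\qquad\square$$

## B Useful Facts

**Fact B.1.** If $B$ is upper triangular with unit diagonal and $l<s$, then
$$(B^{-1})_{ls}=\sum_{k\ge1}\ \sum_{l=l_0<l_1<\dots<l_k=s}(-1)^kB_{l_0l_1}\cdots B_{l_{k-1}l_k}.$$
This is the finite expansion $B^{-1}=\sum_{k\ge0}(\mathrm{Id}-B)^k$.

**Fact B.2.** Let $(Y_t)_{t\le T}$ be a martingale with $Y_0=0$. Suppose each increment lies, given the past, in an interval of length 1. Doob's $L^2$ inequality and the maximal Azuma–Hoeffding inequality give
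$$E\big[\max_t|Y_t|\big]\le\sqrt T,\qquad P\big(\max_t|Y_t|>a\big)\le2e^{-2a^2/T}.$$
By Hoeffding's lemma, if each of $K$ empirical means averages $n$ independent Bernoulli variables, then their largest absolute error has expectation at most $\sqrt{\log(2K)/(2n)}$.

**Fact B.3.** The relative entropy of $\mathrm{Bernoulli}(a)$ with respect to $\mathrm{Bernoulli}(a')$ is at most $(a-a')^2/(a'(1-a'))$. Relative entropy adds over independent observations. Pinsker's inequality states that $|P(\mathcal E)-P'(\mathcal E)|\le\sqrt{\mathrm{KL}(P\|P')/2}$ for every event $\mathcal E$.
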